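# Decentralized Online Convex Optimization with Corrupted Communication: Minimax Regret on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized online convex optimization (D-OCO) in changing environments when an adversary can overwrite messages without being detected. The adversary pays the weight of a link for each overwritten message, and may spend a budget $C$ anywhere and at any time. We determine the minimax dynamic regret of this problem, up to logarithmic factors, for every network, horizon, path-length and budget. It is governed by the largest diameter that a given budget can create by lengthening links. The upper bound is attained by a deterministic algorithm that uses one gradient and one $d$-dimensional message per learner per round. The lower bound holds even for announced link outages and unlimited messages.

We also give a black-box reduction that needs no knowledge of $C$. With $n$ learners and spectral gap $\rho$, each learner has regret $\tilde O(n\rho^{-1/4}\sqrt\tau)$ on any interval of length $\tau$, plus an excess. Averaged over the learners, this excess is $\tilde O(1/\rho)$ times the corruption inside the interval. This is one point on a trade-off between speed and robustness, which we characterize on every network.

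**Keywords:** Online Convex Optimization, Decentralized Optimization, Adversarial Corruption, Adaptive Regret, Dynamic Regret

## 1. Introduction

In D-OCO, $n$ learners occupy the vertices of a graph $\mathcal G=([n],E)$ with a weight matrix $P$. In round $t\in[T]$, learner $i$ plays a point $\mathbf x_i(t)$ of a convex set $\mathcal K\subseteq\mathbb R^d$, gets feedback on a local convex loss $f_{t,i}$, and talks to its neighbors once. It is judged on the global loss $f_t=\sum_j f_{t,j}$. For an interval $I\subseteq[T]$ and comparators $\mathbf u(t)\in\mathcal K$, define
$$
\mathrm R_i(I,\mathbf u)=\sum_{t\in I}\big(f_t(\mathbf x_i(t))-f_t(\mathbf u(t))\big).
$$
Adaptive regret takes a fixed comparator and any interval of length $\tau$. Dynamic regret takes $I=[T]$ and any comparators with path-length $P_T=\sum_{t\ge2}\|\mathbf u(t)-\mathbf u(t-1)\|$. Wan (2025) reduces both problems to centralized online convex optimization (OCO), and obtains the nearly optimal rates $\tilde O(n\rho^{-1/4}\sqrt\tau)$ and $\tilde O(n\rho^{-1/4}\sqrt{T(1+P_T)})$. Throughout, $\tilde O$ hides polylogarithmic factors in $n$ and $T$.

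Tolerance of faults is a main reason to decentralize, but these guarantees require every message to arrive intact. Most robust gossip methods, in turn, limit the amount of bad input that *each* learner receives. Neither theory describes what happens when an adversary concentrates on a bottleneck or surrounds some learners completely.

We allow the adversary to overwrite any message on link $\{i,j\}$ at cost $P_{ij}$, subject only to a total budget $C$. One attack is to delay news, since jamming a link for $\ell$ rounds at the right moment makes it behave like a path of length $1+\ell$. Let $\Delta(c)$ be the largest diameter obtainable by lengthening links at total cost $c$. We prove that no attack is substantially stronger. For $S=1+P_T/D$, where $D$ is the diameter of $\mathcal K$, the minimax dynamic regret is $\tilde\Theta(nV)$, where
$$
V=\max_{S\le K\le T}\ \sqrt{SK}\,\min\Big\{\frac TK,\ \Delta\Big(\frac CK\Big)\Big\}.\tag{1}
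$$
The real parameter $K$ represents the number of attacks among which the budget is divided. The cost of corruption is linear in $C$ on some networks, and has a $\sqrt C$ regime on others.

A single learner can always be cut off at cost at most one per round. For larger budgets, the natural goal is therefore to protect most learners. We characterize the guarantees in which every learner has a corruption-free bound plus an excess whose average is linear in the corruption. The answer is a time-limited conductance $\varphi(h)$, defined in Section 3.1. Table 1 collects the results. To our knowledge, no earlier regret characterization covers this adversary.

**Table 1:** Results for every network. The integer $h$ is chosen by the user, $C_I$ is the corruption inside the interval, and $e_i$ is the excess of learner $i$.

| Quantity | Upper bound | Lower bound |
|---|---|---|
| Dynamic regret of the worst learner | $\tilde O(nV)$, Theorem 5 | $\Omega(nV)$, Theorem 6 |
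| Average of $e_i$, for adaptive regret of order $n\sqrt{h\tau}+e_i$ | $\tilde O(C_I/\varphi(h))$, Theorem 3 | $\Omega(C_I/\varphi(256h))$, Theorem 4 |

## 2. Related Work

### 2.1. Decentralized Online Convex Optimization

Following Yan et al. (2013), Wan et al. (2024) obtain nearly optimal static regret by combining blocking with accelerated gossip. Wan (2025) handles changing environments by averaging the outputs of local black boxes. Later work treats exp-concave losses (Qiu et al., 2026a), bandit feedback (Qiu et al., 2026b) and limited communication (Yang et al., 2026). None of these works allows forged messages. Our Algorithm 1 is the reduction of Wan (2025) with a new averaging step.

### 2.2. Fault Tolerance in Networks

Robust gossip rules (He et al., 2022; Gaucher et al., 2025) assume a bound on the Byzantine weight in each neighborhood. Total-variation penalties limit the influence of each link (Ben-Ameur et al., 2016; Peng et al., 2021), but these works do not address minimax regret. Dong et al. (2024) show that persistent Byzantine participants lead to linear adversarial regret.

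Our tools come mostly from distributed computing and graph algorithms.

- Protecting most nodes is the goal of almost-everywhere agreement (Dwork et al., 1988). Fischer and Parter (2023) use tree packings against adversaries that move between links.
- Budgeted lengthening of edges goes back to Fulkerson and Harding (1977). Its use in communication lower bounds is the moving-cut method of Haeupler et al. (2020), and $\varphi(h)$ is a variant of hop-constrained expansion (Haeupler et al., 2022).
- Our averaging protocols adapt the cut-matching game of Khandekar et al. (2009) and the repeated halving of terminals in Chuzhoy et al. (2020). Flows are also used to speed up mixing by Chen et al. (1999).

We turn these tools into averaging protocols that send one vector per round and limit the influence of every individual message. We then combine such protocols across time scales to reach (1).

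## 3. Main Results

We begin with the model and two averaging protocols. These are used first in a black-box reduction and then in a minimax algorithm. Proofs are deferred to the appendix.

### 3.1. Assumptions

Norms are Euclidean, $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, and $n,T\ge2$.

**Assumption 1** *Each $f_{t,i}$ is convex and $G$-Lipschitz on $\mathcal K$, and the observed subgradients have norm at most $G$.*

**Assumption 2** *The set $\mathcal K$ is compact and convex, contains $\mathbf 0$, and has diameter $D>0$.*

**Assumption 3** *Each $f_{t,i}$ is $\alpha$-strongly convex, where $\alpha=0$ is allowed. We write $G_\alpha=G+2\alpha D$.*

**Assumption 4** *The graph is connected. The matrix $P$ is symmetric and doubly stochastic, and for $i\ne j$ we have $P_{ij}>0$ exactly when $\{i,j\}\in E$.*

In each round, a learner plays, observes a subgradient at its decision, and sends one vector in $\mathbb R^d$ to all its neighbors. The adversary sees everything. It may replace the copy sent from $j$ to $i$ by any vector, at cost $P_{ij}$. Let $C_I$ be its total cost during $I$. Arbitrary positive link costs fit this model after rescaling.

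The learners know $P$, $T$, $G$, $\alpha$ and $\mathcal K$. Unlike in Wan (2025), they may combine the received vectors with precomputed weights other than $P$. They use no randomness or cryptography during the game.

A *stretch* is a function $\ell:E\to[0,\infty)$, with cost $|\ell|=\sum_eP_e\ell_e$. Let $\operatorname{dist}_\ell$ be the shortest-path distance when link $e$ has length $1+\ell_e$. For $c\ge0$ and integers $h\ge1$, define
$$
\Delta(c)=\max_{|\ell|\le c}\ \max_{a,b}\ \operatorname{dist}_\ell(a,b),
$$
$$
\varphi(h)=\min\Big\{\frac{|\ell|}{h|B|}:\ |A|\ge\frac n4,\ B\ne\emptyset,\ \operatorname{dist}_\ell(A,B)\ge h\Big\}.
$$
Thus $\varphi(h)$ is the lowest price, per learner and per round, of hiding for $h$ rounds something that a quarter of the network knows.

The function $\Delta$ is continuous, nondecreasing and unbounded, and $\Delta(0)$ is the diameter of $\mathcal G$. Since $1+\lambda\ell_e\le\lambda(1+\ell_e)$ for $\lambda\ge1$,
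$$
\Delta(\lambda c)\le\lambda\Delta(c)\qquad(\lambda\ge1).\tag2
$$
We also use the spectral gap $\rho=1-\lambda_2(P)$ and the conductance $\Phi=\min_{0<|U|\le n/2}|U|^{-1}\sum_{i\in U,j\notin U}P_{ij}$.

### 3.2. Averaging over Corrupted Links

A robust protocol must spread information over many routes. It must also spread it over many rounds, or a brief attack could spoil a long computation. Keeping all these copies separate would require large messages.

We avoid this by using only single-commodity flows in the time-expanded graph. A learner can then merge everything it receives into one convex combination. Merging changes which source feeds which destination, but it preserves the flow through each message. That flow bounds the damage from overwriting the message.

**Theorem 1** *Let $\mathcal X$ be a compact convex set of diameter $D_{\mathcal X}$. Under Assumption 4, there are protocols with the following guarantees. They map inputs $\mathbf a_i\in\mathcal X$ with mean $\bar{\mathbf a}$ to outputs $\mathbf b_i\in\mathcal X$, and $c'$ denotes the corruption spent during the run.*

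*(a) For every $c>0$, a protocol with $L\le4\Delta(c)\log_2n$ rounds ensures*
$$\max_i\|\mathbf b_i-\bar{\mathbf a}\|\le 8D_{\mathcal X}\,c'/c .$$
*It consists of a gather phase, in which a fixed root estimates $\bar{\mathbf a}$, and a broadcast phase, in which everyone estimates a point of $\mathcal X$ held by the root. Each phase on its own obeys the same error bound.*

*(b) Let $N=\lceil16\ln(4n)\ln(n^3T^2)\rceil$. For every $h$ with $\varphi(h)>0$, a protocol with $L=2hN$ rounds ensures*
$$\sum_i\|\mathbf b_i-\bar{\mathbf a}\|\le D_{\mathcal X}\Big(\frac{c'}{2h\varphi(h)}+\frac1T\Big).$$

### 3.3. A Black-Box Reduction under Corruption

The reduction of Wan (2025) never requires the local black boxes to agree, because only the average of their outputs matters. This is useful under corruption. A forged gradient may change the state of one black box forever, yet it is charged in the analysis only once.

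Split the rounds into blocks $\mathcal T_1,\mathcal T_2,\dots$ of length $2L$. Two copies of the base algorithm absorb the feedback delay, as in Weinberger and Ordentlich (2002).

---
**Algorithm 1** Robust Reduction, for learner $i$

1. **Input:** an $L$-round protocol from Theorem 1 and an OCO algorithm $\mathcal B$.
2. Create one copy of $\mathcal B$ for odd blocks and one for even blocks. Let $\mathbf x_i(1)=\hat{\mathbf x}_i(1)$ be the first decision of the odd copy.
3. **For** $z=1,2,\dots$:
   - Play $\mathbf x_i(z)$ throughout $\mathcal T_z$, and form $\mathbf a_i(z)=\frac1{2L}\sum_{t\in\mathcal T_z}\nabla f_{t,i}(\mathbf x_i(z))-\alpha\mathbf x_i(z)$.
   - If $z\ge2$, use the first $L$ rounds to average the vectors $\mathbf a_j(z-1)$ in the ball of radius $G+\alpha D$. Call the output $\mathbf g_i(z-1)$. Give the loss $q_{z-1,i}(\mathbf x)=\langle\mathbf g_i(z-1),\mathbf x\rangle+\frac\alpha2\|\mathbf x\|^2$ to the copy for block $z-1$.
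   - Take $\hat{\mathbf x}_i(z+1)$ from the copy for block $z+1$. Use the last $L$ rounds to average these points in $\mathcal K$, and call the output $\mathbf x_i(z+1)$.
---

Let $\bar{\mathbf x}(z)$ and $\bar{\mathbf a}(z)$ be the means of the $\hat{\mathbf x}_j(z)$ and the $\mathbf a_j(z)$. Let $m_z$ be the first round of $\mathcal T_z$, and let $P_I$ be the path-length of $\mathbf u$ inside $I$.

**Theorem 2** *For an interval $I$, let $J=\{z\ge2:\mathcal T_{z-1}\cup\mathcal T_z\cup\mathcal T_{z+1}\subseteq I\}$ and*
$$
\delta_i=\sum_{z\in J}\Big(\frac{\|\mathbf x_i(z)-\bar{\mathbf x}(z)\|}{D}+\frac{\|\mathbf g_i(z)-\bar{\mathbf a}(z)\|}{2G_\alpha}\Big).
$$
*Under Assumptions 1–4, Algorithm 1 satisfies, for all $i$ and $\mathbf u$,*
$$
\begin{aligned}
\mathrm R_i(I,\mathbf u)\le{}&2L\sum_{j=1}^n\sum_{z\in J}\big(q_{z,j}(\hat{\mathbf x}_j(z))-q_{z,j}(\mathbf u(m_z))\big)\\
&+nG\min\{D|I|,\,8LD+2LP_I\}+2LG_\alpha D\Big(n\delta_i+2\sum_j\delta_j\Big).
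\end{aligned}
$$

We apply this with three known deterministic algorithms for $G$-Lipschitz losses:

1. CBCE with gradient descent has regret $O(GD\sqrt{\tau\log T})$ on every interval of length $\tau$ (Jun et al., 2017).
2. Efficient follow-the-leading-history with gradient descent has regret $O(G^2\alpha^{-1}\log^2T)$ on every interval for $\alpha$-strongly convex losses (Hazan and Seshadhri, 2009; Zhang et al., 2018b).
3. Ader has dynamic regret $O(G\sqrt{TD(D+P_T)})$ against every comparator sequence (Zhang et al., 2018a).

**Theorem 3** *Under Assumptions 1–4, run Algorithm 1 with protocol (b). For every interval $I$ there are numbers $e_i\ge0$ with*
$$\frac1n\sum_ie_i\le\frac{6NG_\alpha D\,C_I}{\varphi(h)}$$
*such that the three choices of $\mathcal B$ respectively give, for every learner $i$:*

1. *$\mathrm R_i(I,\mathbf u)\le O(nGD\sqrt{hN|I|\log T})+e_i$, for $\alpha=0$ and any fixed comparator;*
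2. *$\mathrm R_i(I,\mathbf u)\le O(nG_\alpha^2\alpha^{-1}hN\log^2T)+e_i$, for $\alpha>0$ and any fixed comparator;*
3. *$\mathrm R_i(I,\mathbf u)\le O(nG\sqrt{hNTD(D+P_T)})+e_i$, for $\alpha=0$, $I=[T]$ and any comparators.*

The algorithm knows neither $C_I$ nor $P_T$. Corruption before $I$, however large, does not enter the bound. Two choices of $h$ give explicit rates.

**Proposition 1** *For every $h$, $\varphi(h)\le\Phi$. Moreover,*
$$
\varphi\big(\lceil\sqrt{8/\rho}\,\ln(8n)\rceil\big)\ge\frac{\rho}{64\ln(8n)},\qquad
\varphi\big(\lceil6\Phi^{-1}\ln(4n)\rceil\big)\ge\frac{\Phi}{14\ln(4n)} .
$$

The first choice retains all three rates of Wan (2025) up to logarithmic factors, with average excess $\tilde O(C_I/\rho)$. The second gives adaptive regret $\tilde O(n\sqrt{\tau/\Phi})$ with average excess $\tilde O(C_I/\Phi)$.

**Remark 1** Suppose that $\alpha=0$ and a fixed set of $b\le n/2$ learners is Byzantine. Regard each of them as an honest learner with zero losses whose outgoing messages are overwritten. Then $C_I\le b|I|$, so the honest learners have average excess $\tilde O(b|I|/\Phi)$ on the sum of their losses. The Byzantine learners may be placed anywhere.

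To state a converse, call an algorithm *$(h,\gamma)$-resilient* if, for all convex instances, intervals and fixed comparators,
$$
\frac1n\sum_i\Big(\mathbb E\,\mathrm R_i(I,\mathbf u)-nGD\sqrt{h|I|}\Big)_+\le\gamma\,GD\,C_I .
$$
Theorem 3 gives $(\tilde O(h),\tilde O(1/\varphi(h)))$-resilience.

**Theorem 4** *Under Assumptions 2 and 4, let $h\ge1$ be an integer with $256h\le T$. Every $(h,\gamma)$-resilient algorithm has $\gamma\,\varphi(256h)\ge1/16$. This holds even with randomization, unlimited messages and full access to the local losses.*

### 3.4. The Minimax Regret

A single value of $h$ forces a choice between fast, fragile routes and slow, reliable ones. To attain (1), we use all time scales together. Each learner acts on fast estimates of recent gradients and replaces them as slower estimates arrive. A false fast estimate then affects only a short period. This is related to the use of hints for delayed feedback (Flaspohler et al., 2021).

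Fix $C\ge0$ and $S\in[1,T]$, and define $V$ by (1). If $S\Delta(0)\ge T$, then $V=T$ and any algorithm has regret at most $nGDV$. Otherwise, set the parameters as follows.

- Let $h_k=2^{k+1}\Delta(0)$, and let $m\ge0$ be the least integer with $h_m\ge V/S$.
- For $0\le k\le m$, choose $c_k>0$ with $\Delta(c_k)=h_k$.
- Let $\Lambda=4(m+1)\lceil\log_2n\rceil$, $L_k=\Lambda h_k$ and $\eta=DS/(G\Lambda V\sqrt{m+1})$.

Here we number rounds from $0$. The *level-$k$ blocks* are the intervals $[zL_k,(z+1)L_k)$, and those of level $m$ are called $Q_0,Q_1,\dots$. Put
$$\bar{\mathbf g}(t)=\frac1n\sum_j\nabla f_{t,j}(\mathbf x_j(t)),\qquad \mathbf s(Q)=\sum_{t\in Q}\bar{\mathbf g}(t).$$
Round $t$ communicates for level $t\bmod(m+1)$. Each level-$k$ block thus has room for one gather and one broadcast from Theorem 1(a) with parameter $c_k$.

---
**Algorithm 2** Gradient Descent with Multi-Scale Corrections

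1. Set $\mathbf y_z=\mathbf y_{z,i}=\mathbf 0$ for $z\in\{-1,0\}$, and $Q_{-1}=\emptyset$.
2. After each level-$k$ block $Q$, use the next level-$k$ block as follows. The root gathers an estimate $\hat{\mathbf s}(Q)$ of $\mathbf s(Q)$ in the ball of radius $GL_k$.
   - If $k<m$, it broadcasts this estimate, and learner $i$ obtains $\mathbf s_i(Q)$.
   - If $Q=Q_z$, it sets $\mathbf y_{z+1}=\Pi_{\mathcal K}(\mathbf y_z-\eta\hat{\mathbf s}(Q_z))$ and broadcasts this point in $\mathcal K$. Learner $i$ obtains $\mathbf y_{z+1,i}$.
3. In round $t\in Q_z$, let $t_k=(\lfloor t/L_k\rfloor-1)_+L_k$. For each $k<m$, tile $[t_{k+1},t_k)$ with level-$k$ blocks. Let $\mathbf s_i'$ and $\mathbf s_i''$ be the sums of $\mathbf s_i(Q)$ over the tiles in $Q_{z-1}$ and in $Q_z$, respectively. Learner $i$ plays
$$\mathbf x_i(t)=\Pi_{\mathcal K}\big(\Pi_{\mathcal K}(\mathbf y_{z-1,i}-\eta\mathbf s_i')-\eta\mathbf s_i''\big).$$
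---

Every tile is followed by a complete block of its level before round $t$, so its estimate has arrived. Likewise, $\mathbf y_{z-1,i}$ is available by the end of $Q_{z-1}$.

**Theorem 5** *Under Assumptions 1, 2 and 4, if $C_{[T]}\le C$ and $P_T\le(S-1)D$, then Algorithm 2 satisfies*
$$\max_i\mathrm R_i([T],\mathbf u)=O\big(nGD\,V\log n\,(\log T)^{3/2}\big).$$

**Theorem 6** *Under Assumptions 2 and 4, fix $C\ge0$ and $S\in[1,T]$. For every algorithm, there are linear losses satisfying Assumption 1, comparators with $P_T\le(S-1)D$, corruptions of cost at most $C$, and a learner $i$ such that*
$$\mathbb E\,\mathrm R_i([T],\mathbf u)\ge nGD\,V/64 .$$
*This holds even with randomization, unlimited messages and full access to the local losses. The adversary only erases a set of messages that it announces in advance.*

Hence undetectable forgery is at most a polylogarithmic factor more harmful than announced outages. The case $S=1$ gives the minimax static regret.

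**Remark 2** If all link weights are bounded below by a constant, then $\Delta(c)=\Theta(\Delta(0)+c)$ and $V=\Theta(\min\{T,\sqrt{ST\Delta(0)}+C\})$.

For a different behavior, add weak shortcuts to a ring. Let $P=(1-\epsilon)R+\frac\epsilon n\mathbf 1\mathbf 1^\top$, where $R$ is the lazy random walk on the ring, $0<\epsilon\le1/2$ and $4\mid n$. Appendix F shows that
$$
V=\Theta\Big(\min\Big\{T,\ C+\sqrt{S\big(T+\min\{C/\epsilon,\,nT\}\big)}\Big\}\Big),
$$
so attacks on the shortcuts enter under a square root.

This network also shows that speed can conflict with robustness. For $\epsilon=n^{-3/2}$ we have $\rho=\Theta(n^{-3/2})$, $\Phi=\Omega(1/n)$, and $\varphi(h)\le2\epsilon$ for $h\le n/4$. By Theorem 4, the accelerated choice $h\approx n^{3/4}$ forces $\gamma=\Omega(n^{3/2})$ for large $n$. The slower choice $h=\tilde O(n)$ allows $\gamma=\tilde O(n)$.

## 4. Conclusion

We have determined the minimax dynamic regret of D-OCO with corrupted messages on every network, and the trade-off between adaptive regret and average sensitivity to corruption. Both characterizations are tight up to logarithmic factors. Our protocols are precomputed from the network, and Algorithm 2 is tuned with $C$ and $S$. Whether (1) can be attained without this knowledge remains open.

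## References

W. Ben-Ameur, P. Bianchi, and J. Jakubowicz. Robust distributed consensus using total variation. *IEEE Trans. Automatic Control*, 2016.

F. Chen, L. Lovász, and I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.

J. Chuzhoy, M. Parter, and Z. Tan. On packing low-diameter spanning trees. *ICALP*, 2020.

X. Dong, Z. Wu, Q. Ling, and Z. Tian. Byzantine-robust distributed online learning: Taming adversarial participants in an adversarial environment. *IEEE Trans. Signal Processing*, 2024.

C. Dwork, D. Peleg, N. Pippenger, and E. Upfal. Fault tolerance in networks of bounded degree. *SIAM J. Computing*, 1988.

O. Fischer and M. Parter. Distributed CONGEST algorithms against mobile adversaries. *PODC*, 2023.

G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein, and L. Mackey. Online learning with optimism and delay. *ICML*, 2021.

D. R. Fulkerson and G. C. Harding. Maximizing the minimum source-sink path subject to a budget constraint. *Mathematical Programming*, 1977.

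R. Gaucher, A. Dieuleveut, and H. Hendrikx. Unified breakdown analysis for Byzantine robust gossip. *ICML*, 2025.

B. Haeupler, D. Wajc, and G. Zuzic. Network coding gaps for completion times of multiple unicasts. *FOCS*, 2020.

B. Haeupler, H. Räcke, and M. Ghaffari. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. *STOC*, 2022.

E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.

L. He, S. P. Karimireddy, and M. Jaggi. Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545, 2022.

K.-S. Jun, F. Orabona, S. Wright, and R. Willett. Improved strongly adaptive online learning using coin betting. *AISTATS*, 2017.

R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. *J. ACM*, 2009.

J. Peng, W. Li, and Q. Ling. Byzantine-robust decentralized stochastic optimization over static and time-varying networks. *Signal Processing*, 2021.

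H. Qiu, M. Zhang, and Y. Wan. Decentralized online exp-concave optimization. arXiv:2610.25017, 2026a.

H. Qiu, M. Zhang, and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. arXiv:2602.06404, 2026b.

Y. Wan. Black-box reductions for decentralized online convex optimization in changing environments. *COLT*, 2025.

Y. Wan, T. Wei, M. Song, and L. Zhang. Nearly optimal regret for decentralized online convex optimization. *COLT*, 2024.

M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Information Theory*, 2002.

F. Yan, S. Sundaram, S. V. N. Vishwanathan, and Y. Qi. Distributed autonomous online learning: Regrets and intrinsic privacy-preserving properties. *IEEE Trans. Knowledge and Data Engineering*, 2013.

S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.

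L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018a.

L. Zhang, T. Yang, R. Jin, and Z.-H. Zhou. Dynamic regret of strongly adaptive methods. *ICML*, 2018b.

## Appendix A. Proof of Theorem 1

### A.1. Schedules and cuts

An *$h$-step schedule* is a finite nonnegative measure $\nu$ on sequences $(v_0,\dots,v_h)$ in which consecutive vertices are equal or adjacent. Let $\nu_s(i)$ be the mass of $\{v_s=i\}$, and let $\nu_s(j,i)$ be the mass of $\{v_{s-1}=j,\ v_s=i\}$. The schedule has *load $\lambda$* if $\nu_s(j,i)\le\lambda P_{ij}$ for all $s$ and all $j\ne i$.

To *run* $\nu$ on inputs $\mathbf w_i^0\in\mathcal X$, each learner $j$ sends $\mathbf w_j^{s-1}$ in step $s$. Learner $i$ receives $\tilde{\mathbf w}_{ji}$, puts $\tilde{\mathbf w}_{ii}=\mathbf w_i^{s-1}$, and sets
$$
\mathbf w_i^s=\sum_j\frac{\nu_s(j,i)}{\nu_s(i)}\,\Pi_{\mathcal X}(\tilde{\mathbf w}_{ji}).
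$$
If $\nu_s(i)=0$, it keeps its value. All values stay in $\mathcal X$.

**Lemma 1** *Let $\nu$ have load $\lambda$. There is a nonnegative matrix $M$, depending only on $\nu$, with row sums $\nu_h(i)$ and column sums $\nu_0(j)$, such that any run with corruption $c'$ satisfies*
$$\sum_i\Big\|\nu_h(i)\mathbf w_i^h-\sum_jM_{ij}\mathbf w_j^0\Big\|\le\lambda c'D_{\mathcal X}.$$

*Proof.* Let $\bar{\mathbf w}^s$ be the uncorrupted run on the same inputs. Its projections have no effect, so $\bar{\mathbf w}^h=W\mathbf w^0$ for a row-stochastic matrix $W$. Set $M_{ij}=\nu_h(i)W_{ij}$. Since $\sum_i\nu_s(j,i)=\nu_{s-1}(j)$, we have $\nu_h^\top W=\nu_0^\top$, which gives the column sums.

By the same identity, $\sum_i\nu_s(i)\|\mathbf w_i^s-\bar{\mathbf w}_i^s\|$ can grow only through overwritten messages. Overwriting $j\to i$ in step $s$ adds at most $\nu_s(j,i)D_{\mathcal X}\le\lambda P_{ij}D_{\mathcal X}$. ∎

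The *time-expanded graph* has vertices $(i,s)$ for $0\le s\le h$. It has waiting arcs $(i,s-1)\to(i,s)$ of infinite capacity, and link arcs $(j,s-1)\to(i,s)$ of weight $P_{ij}$. A flow from layer $0$ to layer $h$ decomposes into paths, and so defines a schedule.

**Lemma 2** *Let $A,B$ be nonempty. Suppose that deleting link arcs of total weight $w$ separates $A\times\{0\}$ from $B\times\{h\}$. Then some stretch has $|\ell|\le w$ and $\operatorname{dist}_\ell(A,B)\ge h+1$.*

*Proof.* Let $\pi_i$ be the first $s$ for which $(i,s)$ is still reachable from $A\times\{0\}$, or $h+1$ if there is none. Put $\ell_{ij}=(|\pi_i-\pi_j|-1)_+$. Every arc $(j,s-1)\to(i,s)$ with $\pi_j<s<\pi_i$ must have been deleted, so $|\ell|\le w$. The distance bound follows because $1+\ell_{ij}\ge|\pi_i-\pi_j|$, while $\pi=0$ on $A$ and $\pi=h+1$ on $B$. ∎

### A.2. Part (a)

Let $h=\lfloor\Delta(c)\rfloor$. By Lemma 2, every cut between $(a,0)$ and $(b,h)$ has weight greater than $c$. The max-flow min-cut theorem therefore gives, for each pair $a,b$, an $h$-step schedule $\nu^{ab}$ from $a$ to $b$ with mass one and load $1/c$.

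**Lemma 3** *For every $U\subseteq[n]$ with $|U|\ge2$, there is a nonempty $U'\subset U$ with $|U'|\le|U|/2$ and a $3h$-step schedule of load $8/c$ that starts in $U'$ and ends with mass one at each vertex of $U\setminus U'$.*

*Proof.* Call a walk *admissible for $a\in U$* if it goes from $a$ to $U\setminus\{a\}$ and has at most $2h$ edges. Fix lengths $y:E\to[0,\infty)$, and let $r_a$ be the least $y$-length of such a walk. Let $B_a$ consist of the vertices that can be reached from $a$ with at most $h$ edges and $y$-length less than $r_a/2$.

The sets $B_a$ are disjoint. Indeed, a common vertex of $B_a$ and $B_b$ would give a walk between $a$ and $b$ with at most $2h$ edges and length less than $\max\{r_a,r_b\}$.

Pick $b\in U\setminus\{a\}$. Every walk drawn from $\nu^{ab}$ has length at least $r_a$. Until its accumulated length reaches $r_a/2$, each edge it takes starts in $B_a$. It crosses an edge $e$ in a given direction at most $hP_e/c$ times in expectation. Hence
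$$
\frac{r_a}2\le\frac hc\sum_{v\in B_a}\sum_{e\ni v}P_ey_e,\qquad\text{and so}\qquad\sum_{a\in U}r_a\le\frac{4h}c\sum_eP_ey_e .
$$
This holds for every $y$. By the minimax theorem, we can choose a random admissible walk for each $a\in U$ so that each edge $e$ is crossed at most $4hP_e/c$ times in total, in expectation.

Add up these distributions. Each $a\in U$ is then an endpoint of walks of mass at least one. Split $U$ into two parts so as to maximize the mass of walks that join the parts. Moving one vertex cannot increase this mass, so each $a$ is an endpoint of joining walks of mass at least $1/2$. In particular, both parts are nonempty. Let $U'$ be the smaller one.

Keep only the joining walks and orient them away from $U'$. For each $b\in U\setminus U'$, rescale the walks ending at $b$ to mass one, which multiplies their mass by at most two. Finally, delay each walk by a uniform number of steps in $\{0,\dots,h-1\}$, and let it wait at its end until step $3h$. Each crossing falls on a given step with probability at most $1/h$, so the load is $8/c$. ∎

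Iterating Lemma 3 gives $[n]=U_0\supset\dots\supset U_p=\{r\}$ with $p\le\log_2n$. The root is $r$.

To gather, run $\frac1n\sum_a\nu^{ar}$. Here $M_{rj}=1/n$ for all $j$, so Lemma 1 bounds the root's error by $D_{\mathcal X}c'/c$.

To broadcast, run the schedules of Lemma 3 for $k=p-1,\dots,0$. Learners in $U_{k+1}$ use their estimates as inputs and retain them. All others use an arbitrary input in $\mathcal X$, and those in $U_k\setminus U_{k+1}$ adopt their output as their estimate. By Lemma 1, each new estimate is within $8D_{\mathcal X}c''/c$ of a convex combination of the estimates in $U_{k+1}$, where $c''$ is the corruption in that run. Adding these errors proves the bound. The two phases take at most $h+3h\log_2n$ rounds. ∎

### A.3. Part (b)

Let $\lambda=1/(h\varphi(h))$. Consider $\mu,\mu':[n]\to[0,1]$ with $\mu_i+\mu'_i=1$, each of total mass $n/2$.

**A schedule from $\mu$ to $\mu'$.** Give the link arcs capacities $\lambda P_{ij}$. Join a source to each $(i,0)$ with capacity $\mu_i$, and each $(i,h)$ to a sink with capacity $\mu_i'$. Consider a finite cut whose link arcs have weight $w$. Let $A$ and $B$ be the sets of learners whose source arcs and sink arcs, respectively, are not cut. The capacity of the cut is
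$$n-\mu(A)-\mu'(B)+\lambda w .$$
This is at least $n/2$ if $\mu(A)+\mu'(B)\le n/2$. Otherwise both sets are nonempty, and one of them has more than $n/4$ elements. If it is $A$, then Lemma 2 gives $\lambda w\ge|B|\ge\mu'(B)$, so the capacity is again at least $n/2$. The other case follows in the same way because $\operatorname{dist}_\ell$ is symmetric. Thus an $h$-step schedule of load $\lambda$ carries $\mu$ to $\mu'$.

**One stage.** From the current values $\mathbf w_i$, run this schedule to get outputs $\mathbf o'_i$. From the same values, run its time reversal to get $\mathbf o_i$. Replace $\mathbf w_i$ by
$$(\mathbf w_i+\mu'_i\mathbf o_i'+\mu_i\mathbf o_i)/2\in\mathcal X .$$
Let $M$ be the sum of the two matrices from Lemma 1. It is doubly stochastic, and $M_{ij}>0$ only if $\mu'_i\mu_j>0$ or $\mu_i\mu'_j>0$. A stage with corruption $c''$ applies $(\mathrm{Id}+M)/2$, up to errors whose norms sum to at most $\lambda c''D_{\mathcal X}/2$. Doubly stochastic matrices do not increase this sum. The total error due to corruption over all stages is therefore at most $\lambda c'D_{\mathcal X}/2$.

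**Choosing the stages.** We follow the potential argument of Khandekar et al. (2009). Let $W$ be the product of the stage matrices so far. Let $\mathbf v_i$ be row $i$ of $W-\frac1n\mathbf 1\mathbf 1^\top$, and let $\Psi=\sum_i\|\mathbf v_i\|^2$. Then $\sum_i\mathbf v_i=\mathbf 0$, and initially $\Psi=n-1$. By convexity, the next potential satisfies
$$
\Psi'\le\sum_{i,j}M_{ij}\Big\|\frac{\mathbf v_i+\mathbf v_j}2\Big\|^2=\Psi-\frac14\sum_{i,j}M_{ij}\|\mathbf v_i-\mathbf v_j\|^2 .
$$
Let $\xi_i$ be the inner product of $\mathbf v_i$ with a common standard Gaussian vector, and put $\kappa=4\ln(4n)$. The variable $\sum_i\xi_i^2$ has mean $\Psi$ and second moment at most $3\Psi^2$. By the Paley–Zygmund inequality, it is at least $\Psi/2$ with probability at least $1/12$. The probability that $(\xi_i-\xi_j)^2>\kappa\|\mathbf v_i-\mathbf v_j\|^2$ for some pair is at most $n^2e^{-\kappa/2}=1/16$. We can therefore fix an outcome in which the first event occurs and the second does not.

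Let $\mu$ equal $1$ on the $\lfloor n/2\rfloor$ learners with the smallest $\xi_i$, equal $1/2$ on the middle learner if $n$ is odd, and equal $0$ elsewhere. If $\theta$ is a median of the $\xi_i$, then $M_{ij}>0$ implies $(\xi_i-\theta)(\xi_j-\theta)\le0$. Since $\sum_i\xi_i=0$,
$$
\kappa\sum_{i,j}M_{ij}\|\mathbf v_i-\mathbf v_j\|^2\ge\sum_{i,j}M_{ij}(\xi_i-\xi_j)^2\ge2\sum_i(\xi_i-\theta)^2\ge2\sum_i\xi_i^2\ge\Psi .
$$
Hence $\Psi'\le(1-\frac1{4\kappa})\Psi$, and $N$ stages give $\Psi\le(nT)^{-2}$. These choices do not depend on the inputs. Finally,
$$\sum_i\|(W\mathbf a)_i-\bar{\mathbf a}\|\le D_{\mathcal X}\sum_{i,j}|W_{ij}-1/n|\le D_{\mathcal X}\,n\sqrt\Psi\le D_{\mathcal X}/T .$$
Adding the corruption error completes the proof. ∎

## Appendix B. Proofs of Theorems 2 and 3

**Theorem 2.** Fix $z\in J$, omit it from the notation, and let $\mathbf u=\mathbf u(m_z)$. Define $p_j(\mathbf x)=\langle\mathbf a_j,\mathbf x\rangle+\frac\alpha2\|\mathbf x\|^2$, which is $G_\alpha$-Lipschitz on $\mathcal K$. Let $\bar p$ be the mean of the $p_j$. Assumptions 1 and 3 give
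$$
\frac1{2L}\sum_{t\in\mathcal T_z}\big(f_{t,j}(\mathbf x_i)-f_{t,j}(\mathbf u)\big)\le G\|\mathbf x_i-\mathbf x_j\|+p_j(\mathbf x_j)-p_j(\mathbf u).
$$
The sum of the right side over $j$ is at most
$$
nG\|\mathbf x_i-\bar{\mathbf x}\|+2G_\alpha\sum_j\|\mathbf x_j-\bar{\mathbf x}\|+n\big(\bar p(\bar{\mathbf x})-\bar p(\mathbf u)\big).
$$
By Jensen's inequality,
$$
n\big(\bar p(\bar{\mathbf x})-\bar p(\mathbf u)\big)\le\sum_j\big(\bar p(\hat{\mathbf x}_j)-\bar p(\mathbf u)\big)\le\sum_j\big(q_{z,j}(\hat{\mathbf x}_j)-q_{z,j}(\mathbf u)\big)+D\sum_j\|\mathbf g_j-\bar{\mathbf a}\| .
$$
Multiplying by $2L$ and summing over $J$ yields the first and last terms of the theorem.

At most $8L$ rounds of $I$ lie outside the blocks in $J$, and each costs at most $nGD$. Within those blocks, replacing $\mathbf u(m_z)$ by $\mathbf u(t)$ costs at most $nGD$ per round and at most $2nGLP_I$ in total. This gives the middle term. ∎

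**Theorem 3.** The averaging runs that enter the $\delta_j$ use disjoint rounds of $I$. By Theorem 1(b),
$$\sum_j\delta_j\le\frac{C_I}{2h\varphi(h)}+\frac{2|J|}T .$$
Let $e_i'$ be the last term in Theorem 2. Since $L=2hN$ and $2L|J|\le T$, we get $\sum_ie'_i\le6nG_\alpha D(NC_I/\varphi(h)+1)$. Put $e_i=(e'_i-6nG_\alpha D)_+$. Then $\sum_ie_i\le(\sum_ie_i'-6nG_\alpha D)_+$, which is the claimed bound on the average. The remaining $6nG_\alpha D$ is absorbed in each of the three $O(\cdot)$ terms.

For each of the $2n$ copies of $\mathcal B$, its blocks in $J$ form an interval of at most $|I|/(2L)$ of its own rounds. Its losses are $G_\alpha$-Lipschitz and $\alpha$-strongly convex regardless of the corruption. The first term in Theorem 2 is therefore $O(nGD\sqrt{L|I|\log T})$ in case 1, and $O(nLG_\alpha^2\alpha^{-1}\log^2T)$ in case 2.

In case 3 we may assume $L\le T$, since the claim is trivial otherwise. A subsequence of the comparators has path-length at most $P_T$. Also, $J$ omits at most three blocks, which changes the first term by $O(nLGD)$. That term is thus $O(nG\sqrt{LTD(D+P_T)})$.

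The middle term is at most $nG\sqrt{8L|I|D(D+P_I)}$, which suffices for cases 1 and 3. In case 2 it is at most $8nLGD\le8nLG_\alpha^2/\alpha$. ∎

## Appendix C. Proof of Proposition 1

For the first claim, let $B$ attain $\Phi$, let $A$ be its complement, and stretch the links between them by $h$.

For the other claims, take $\ell,A,B$ attaining $\varphi(h)$. Let $\pi_i=\min\{\operatorname{dist}_\ell(A,i),h\}$ and $\psi_i=e^{\beta\pi_i}-1$ for some $\beta>0$. The support of $\psi$ has at most $3n/4$ elements. For a link with $\pi_i\ge\pi_j$,
$$
0\le\psi_i-\psi_j\le e^{\beta\pi_i}\min\{1,\ \beta+\beta\ell_{ij}\}.\tag3
$$

**Spectral gap.** Take $\beta=\sqrt{\rho/32}$ and $Z=\sum_ie^{2\beta\pi_i}$. The choice of $h$ gives $Z\ge|B|e^{2\beta h}\ge8n$. By Cauchy–Schwarz on the support of $\psi$, we have $\sum_i(\psi_i-\bar\psi)^2\ge\frac14\sum_i\psi_i^2$. Using $(x-1)^2\ge x^2/2-1$, and then (3),
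$$
\frac\rho4\Big(\frac Z2-n\Big)\le\sum_{\{i,j\}\in E}P_{ij}(\psi_i-\psi_j)^2\le2\beta^2Z+2\beta e^{2\beta h}|\ell| .
$$
It follows that $\rho Z/32\le2\beta e^{2\beta h}|\ell|$, so $|\ell|\ge\rho|B|/(64\beta)$. The claim follows from $\beta h\le\ln(8n)$.

**Conductance.** Take $\beta=\Phi/6$ and $Z=\sum_ie^{\beta\pi_i}\ge|B|e^{\beta h}\ge4n$. Every set $U$ with $|U|\le3n/4$ has boundary weight at least $\Phi|U|/3$. Integrating over the level sets of $\psi$, and then using (3),
$$
\frac\Phi3(Z-n)\le\sum_{\{i,j\}\in E}P_{ij}|\psi_i-\psi_j|\le\beta Z+\beta e^{\beta h}|\ell| .
$$
Thus $|\ell|\ge|B|/2$, and the claim follows from $h\le7\Phi^{-1}\ln(4n)$. ∎

## Appendix D. Proof of Theorem 5

We are in the case $S\Delta(0)<T$. Taking $K=S$ and $K=T/\Delta(0)$ in (1) gives $V\ge S\Delta(0)$ and $V^2\ge ST\Delta(0)$. Also $V\le T$. Consequently,
$$
V/S\le h_m\le2V/S,\qquad m\le\log_2T,\qquad L_0T\le2\Lambda V^2/S.\tag4
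$$
For the analysis, let any protocol that is unfinished at the horizon finish without corruption.

**Step 1: the error at each level.** For a level-$k$ block $Q$ contained in the horizon, let $c'$ be the corruption spent on its gather and broadcast. Put $\varepsilon(Q)=\min\{1,8c'/c_k\}$. By Theorem 1(a), every estimate of $\mathbf s(Q)$ has error at most $2GL_k\varepsilon(Q)$, and $\|\mathbf y_{z+1,i}-\mathbf y_{z+1}\|\le D\varepsilon(Q_z)$.

Let $\mathcal E_k$ be the sum of $\varepsilon(Q)$ over level $k$. Then $\mathcal E_k\le8K_k$, where $K_k=\min\{T/h_k,C/c_k\}$. We claim that $K_kh_k^2\le2V^2/S$. This is clear if $C=0$. Otherwise $\min\{T/K_k,\Delta(C/K_k)\}\ge h_k$, and there are two cases.

- If $K_k\ge S$, then (1) gives $SK_kh_k^2\le V^2$.
- If $K_k<S$, then (2) gives $K_kh_k\le\min\{T,K_k\Delta(C/K_k)\}\le\min\{T,S\Delta(C/S)\}\le V$. The claim follows from $h_k\le2V/S$.

Together with (4), this yields
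$$
L_k^2\mathcal E_k\le16\Lambda^2V^2/S\quad(0\le k\le m),\qquad L_m\mathcal E_m\le16\Lambda V.\tag5
$$

**Step 2: tracking a common sequence.** For $t\in Q_z$, define
$$\mathbf x^\circ(t)=\Pi_{\mathcal K}\Big(\mathbf y_z-\eta\sum_{s\in Q_z,\,s<t}\bar{\mathbf g}(s)\Big).$$
The tiles used in round $t$ partition $[t_m,t_0)$. They therefore cover all rounds of $Q_{z-1}\cup Q_z$ before $t$, except for fewer than $2L_0$. Since projections are nonexpansive,
$$
\begin{aligned}
\|\mathbf x_i(t)-\mathbf x^\circ(t)\|\le{}&\|\mathbf y_{z-1,i}-\mathbf y_{z-1}\|+\eta\|\hat{\mathbf s}(Q_{z-1})-\mathbf s(Q_{z-1})\|\\
&+\eta\sum_{\text{tiles }Q}\|\mathbf s_i(Q)-\mathbf s(Q)\|+2\eta GL_0,
\end{aligned}
$$
where the first two terms are zero for $z=0$. A level-$k$ block serves as a tile for at most $4L_k$ rounds, because $t-t_{k+1}<4L_k$. Summing over $t$ and using (4), (5) and $\eta GL_m\le2D$, we obtain for every $i$
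$$
\begin{aligned}
\sum_t\|\mathbf x_i(t)-\mathbf x^\circ(t)\|&\le(D+2\eta GL_m)L_m\mathcal E_m+8\eta G\sum_{k<m}L_k^2\mathcal E_k+2\eta GL_0T\\
&=O\big(D\Lambda V\sqrt{m+1}\big).
\end{aligned}\tag6
$$

**Step 3: the regret of that sequence.** Truncate the last block at the horizon. Let $\mathbf u_z$ be the comparator in the first round of $Q_z$, and let $\mathbf y'_{z+1}=\Pi_{\mathcal K}(\mathbf y_z-\eta\mathbf s(Q_z))$. The point $\mathbf x^\circ(t)$ minimizes over $\mathcal K$ the $\eta^{-1}$-strongly convex function
$$F_t(\mathbf x)=\frac{\|\mathbf x-\mathbf y_z\|^2}{2\eta}+\sum_{s\in Q_z,\,s<t}\langle\bar{\mathbf g}(s),\mathbf x\rangle .$$
Hence $\min F_{t+1}\ge\min F_t+\langle\bar{\mathbf g}(t),\mathbf x^\circ(t)\rangle-\eta G^2/2$. The minimum is zero at the start of the block. At the end of the block, the value at $\mathbf u_z$ exceeds the minimum by at least $\|\mathbf u_z-\mathbf y'_{z+1}\|^2/(2\eta)$. Therefore
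$$
\sum_{t\in Q_z}\langle\bar{\mathbf g}(t),\mathbf x^\circ(t)-\mathbf u_z\rangle\le\frac{\|\mathbf y_z-\mathbf u_z\|^2-\|\mathbf y'_{z+1}-\mathbf u_z\|^2}{2\eta}+\frac{\eta G^2|Q_z|}2 .
$$
For every block except the last,
$$
\|\mathbf y_{z+1}-\mathbf u_{z+1}\|^2-\|\mathbf y'_{z+1}-\mathbf u_z\|^2\le2D\big(\eta\|\hat{\mathbf s}(Q_z)-\mathbf s(Q_z)\|+\|\mathbf u_{z+1}-\mathbf u_z\|\big).
$$
Replacing $\mathbf u_z$ by $\mathbf u(t)$ costs at most $GL_mP_T$ in total. Telescoping and using (4) and (5) gives
$$
\begin{aligned}
\sum_t\langle\bar{\mathbf g}(t),\mathbf x^\circ(t)-\mathbf u(t)\rangle&\le\frac{D^2S}\eta+2GDL_m\mathcal E_m+\frac{\eta G^2T}2+GDSL_m\\
&=O\big(GD\Lambda V\sqrt{m+1}\big).
\end{aligned}\tag7
$$

**Step 4: the regret of each learner.** By Assumption 1,
$$
\begin{aligned}
f_t(\mathbf x_i(t))-f_t(\mathbf u(t))\le{}&n\langle\bar{\mathbf g}(t),\mathbf x^\circ(t)-\mathbf u(t)\rangle\\
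&+nG\|\mathbf x_i(t)-\mathbf x^\circ(t)\|+2G\sum_j\|\mathbf x_j(t)-\mathbf x^\circ(t)\| .
\end{aligned}
$$
The theorem follows from (6), (7) and $\Lambda\sqrt{m+1}=O(\log n\,(\log T)^{3/2})$. ∎

## Appendix E. Proofs of Theorems 4 and 6

Choose $\mathbf p,\mathbf q\in\mathcal K$ at distance $D$, and define
$$g(\mathbf x)=\frac GD\Big\langle\mathbf p-\mathbf q,\ \mathbf x-\frac{\mathbf p+\mathbf q}2\Big\rangle .$$
This function is $G$-Lipschitz and equals $\pm GD/2$ at $\mathbf p$ and $\mathbf q$. Its constant term does not affect regret. An *attack from $A$* is a window of rounds with a fresh uniform sign $\sigma$, during which the learners in $A$ have loss $\sigma g$ and all others have loss zero.

**Lemma 4** *Suppose that $\operatorname{dist}_\ell(A,B)\ge h$ for an integer $h\ge1$. In an attack from $A$ of length $h$, erasing a fixed set of messages of cost at most $|\ell|$ makes all decisions of $B$ in the window independent of $\sigma$.*

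*Proof.* Let $\pi_i=\operatorname{dist}_\ell(A,i)$ and $\tau_i=\lfloor\pi_i+\theta\rfloor$ for some $\theta\in[0,1)$. In round $s$ of the window, replace the message $j\to i$ by zero if $\tau_j<s<\tau_i$.

A link with $\pi_i\ge\pi_j$ loses at most $(\tau_i-\tau_j-1)_+$ messages. For uniform $\theta$, the difference $\tau_i-\tau_j$ is an unbiased rounding of $\pi_i-\pi_j$ to a neighboring integer. The expected number of erasures is thus at most $(\pi_i-\pi_j-1)_+\le\ell_{ij}$. Some $\theta$ therefore has total cost at most $|\ell|$.

Fix the past and the algorithm's randomness. We claim that the state of learner $i$ after $s<\tau_i$ rounds of the window does not depend on $\sigma$. This is clear for $s=0$. For $s\ge1$, learner $i$ is outside $A$. Every unerased message that it receives in round $s$ comes from some $j$ with $\tau_j\ge s$. Such a learner is also outside $A$, and by induction its state after $s-1$ rounds does not depend on $\sigma$. This proves the claim. The lemma follows because $\tau_b\ge h$ for $b\in B$, and the decision in round $s\le h$ is made after $s-1$ rounds. ∎

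In particular, each learner in $B$ has expected global loss zero during the attack.

**Theorem 4.** Let $h'=256h$, and take $\ell,A,B$ attaining $\varphi(h')$. Let $I$ be one attack of length $h'$, and let the comparator be the better of $\mathbf p$ and $\mathbf q$. Each $b\in B$ has expected regret $|A|GDh'/2\ge nGDh'/8$, whereas $nGD\sqrt{hh'}=nGDh'/16$. Averaging the resilience inequality over $\sigma$ and applying Jensen's inequality gives
$$|B|\,GD\,h'/16\le\gamma GD|\ell|=\gamma GD\,h'|B|\,\varphi(h').\qquad∎$$

**Theorem 6.** Let $K$ attain (1), and let $H=\min\{T/K,\Delta(C/K)\}\ge1$. Take a stretch of cost at most $C/K$ that puts two learners at distance at least $H$. Every learner is at distance at least $H/2$ from one of these two. So one of them, say $b$, is at distance at least $H/2$ from a set $A$ with $|A|\ge n/2$.

Put $h=\max\{1,\lfloor H/2\rfloor\}\in[H/4,H]$. Positive distances are at least one, so $\operatorname{dist}_\ell(A,b)\ge h$. Let $K'=\lfloor K\rfloor$ and $S'=\lfloor S\rfloor$. Run $K'$ consecutive attacks of length $h$, followed by zero losses. These take at most $T$ rounds and cost at most $C$. By Lemma 4, learner $b$ has expected total loss zero.

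Divide the attacks into $S'$ consecutive groups, each containing at least $K'/(2S')$ of them. In each group, let the comparator be the better of $\mathbf p$ and $\mathbf q$. Its path-length is at most $(S-1)D$. By Khintchine's inequality, a sum of $r$ independent signs has expected absolute value at least $\sqrt{r/2}$. Therefore
$$
\mathbb E\,\mathrm R_b([T],\mathbf u)\ge\frac n2\cdot\frac{GD}2\cdot h\cdot S'\sqrt{\frac{K'}{4S'}}\ge\frac{nGD\,H\sqrt{SK}}{64}=\frac{nGD\,V}{64}.
$$
Some fixed choice of signs attains this expectation. ∎

## Appendix F. Calculations for Remark 2

Stretching all links at one learner by $c$ costs at most $c$, so $\Delta(c)\ge\max\{\Delta(0),c\}$. Also, $\Delta(c)\le\Delta(0)+c/\min_eP_e$. Substituting these bounds into (1) gives the first claim.

For the ring with shortcuts, we show that
$$
\Delta(c)=\Theta\big(1+c+\min\{\sqrt{c/\epsilon},\,n\}\big).\tag8
$$
For the lower bound, fix a learner $a$ and an integer $1\le r\le n/2$. Stretch by $r$ all shortcuts at the learners within ring distance $r$ of $a$. This costs at most $3\epsilon r^2$ and creates a distance of at least $r$.

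For the upper bound, ring links have weight at least $1/8$, so $\Delta(c)\le n+8c$. Alternatively, for $1\le r\le n$, connect $a$ to $b$ by a random route. Take a uniform number in $\{0,\dots,r-1\}$ of ring steps, and jump to a uniform learner. Then jump to a uniform learner among the $r$ consecutive ones ending at $b$, and follow the ring to $b$. Each jump uses a given link with probability at most $2/(rn)$, and all weights are at least $\epsilon/n$. The expected stretched length is at most $2r+16c+4c/(\epsilon r)$. Optimizing over $r$ proves (8).

Now let $X=\min\{C/\epsilon,nT\}$. In (1), the three terms of (8) contribute at most constant multiples of $\sqrt{ST}$, $C$ and $\sqrt{SX}$, and $V\le T$. For the matching lower bound, take $K=T$, $K=S$, and, when $T\le X\le T^2/S$, also $K=T^2/X$. When $X>T^2/S$, the choice $K=S$ already gives $V=\Omega(T)$.

Finally, the eigenvalues of the ring give $\rho=\Theta(\epsilon+n^{-2})$, and its links alone give $\Phi=\Omega(1/n)$. For $h\le n/4$, let $A$ and $B$ be opposite arcs of $n/4$ learners each, and stretch every shortcut by $h$. This costs at most $\epsilon nh/2$ and gives $\operatorname{dist}_\ell(A,B)\ge h$. Hence $\varphi(h)\le2\epsilon$. ∎
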